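# Tight Bounds for Inference with Nearly-Sound Horn Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference with weighted Horn constraints that are nearly sound, in the sense that some state violates at most an $\eta$ fraction of their weight. We give a polynomial-time algorithm that violates at most a $4/\log(1/\eta)$ fraction, for constraints of any length. We then show that this is optimal up to a constant factor, even for $N$ unit-weight constraints with at most three literals each. For constant $\eta$ the lower bound assumes only P $\neq$ NP. Under the Exponential Time Hypothesis (ETH) it holds for every efficiently computable $\eta\ge N^{-c/\log\log N}$, where $c>0$ is an absolute constant. The earlier bound of this form concerned constant $\eta$ and used the Unique Games Conjecture. Under ETH we also show that when some state violates only $N^{\varepsilon}$ constraints, polynomial-time inference cannot guarantee fewer than $N/(\log N)^{O(1/\varepsilon)}$ violations. The results carry over to sequential inference in the penalty-logic simple-transition model, where the lower bounds hold for one fixed schema of three rules.

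## 1. Introduction

We consider the inference problem at the center of the penalty-logic simple-transition model of Fern (2009). That model charges a state sequence for the weighted Horn constraints it violates and for each change of state. Fern reduces sequential inference to *single-state minimization* (SSM), the problem of finding one state of least penalty. SSM is NP-hard, and Fern attacks it by bounded search with a greedy fallback. The justification is that consistent Horn constraints are easy to satisfy, and that the constraints arising in applications are *nearly sound*, so the true state violates few of them. Near-soundness is left informal, and no guarantee is derived from it.

This paper asks which guarantee is possible. If some state violates at most an $\eta$ fraction of the total weight, how small a fraction can a polynomial-time algorithm promise?

We first show that $4/\log(1/\eta)$ can be promised, for all weights and constraint lengths (Theorem 1). Zwick (1998) obtained this order for bounded length and lost a factor of $\log\log(1/\eta)$ in general. A different rounding of the same linear program removes that factor.

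Our main result is a matching lower bound of $c/\log(1/\eta)$ for $N$ unit-weight constraints with at most three literals (Theorem 2). For efficiently computable $\eta=\eta(N)$, it holds

- for constant $\eta$, unless P = NP;
- for $\eta\ge 2^{-(\log N)^{1-\varepsilon}}$, unless NP has quasi-polynomial-time algorithms;
- for $\eta\ge N^{-c/\log\log N}$, unless ETH fails.

Guruswami and Zhou (2012) proved the case of constant $\eta$ by a reduction from unique games. Such a reduction inherits the completeness error of the game, and so does not reach values of $\eta$ far below $1/\log N$. Our proof uses no unique games. It stacks copies of a covering problem in layers joined by expanders.

We next consider constraints that are closer still to being sound. Under ETH, even the promise of a state with $N^{\varepsilon}$ violations does not let an efficient algorithm get below $N/(\log N)^{O(1/\varepsilon)}$ (Theorem 4). So under ETH the attainable fraction is inverse polylogarithmic in $1/\eta$ all the way down to $\eta=N^{-1+\varepsilon}$. For $\eta$ below $N^{-c/\log\log N}$ we do not determine the power of the logarithm.

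Section 2 fixes notation and Section 3 gives the algorithm. Section 4 presents the layered construction and the matching lower bound. Section 5 treats the case of very few violations. Section 6 extends the results to sequences and relational schemas, and Section 7 discusses related work.

## 2. Problem Setup

A *state* assigns truth values to a finite set of variables. A *Horn constraint* has the form $\mathit{body}\to\mathit{head}$, where the body is a conjunction of distinct variables and the head is a variable or **false**. A constraint with an empty body and a variable head is a *fact*.

A *theory* $\Phi$ is a list of Horn constraints with positive integer weights of total $W(\Phi)$. The *cost* of a state is the weight of the constraints it violates. SSM asks for a state attaining the least cost, $\mathrm{opt}(\Phi)$. We call $\Phi$ *$\eta$-sound* if $\mathrm{opt}(\Phi)\le\eta W(\Phi)$.

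A theory is *plain* if its constraints are distinct, have weight one, and have at most two variables in the body. We write $N$ for the number of its constraints. All of our lower bounds concern plain theories, and they apply to algorithms that are required to succeed only for large $N$.

**Example 1.** *Put a variable at each node of a complete binary tree of depth $d$. Assert each leaf as a fact, let each pair of siblings imply their parent, and let the root imply* **false**. *Give each of these $d+2$ levels of constraints the same total weight, spread evenly. Giving up a whole level costs a $1/(d+2)$ fraction of the weight. Giving up one leaf costs $2^d$ times less. Our hard theories have the same two kinds of solution, but finding the cheap kind requires solving a satisfiability problem.*

Logarithms are base two. In reductions, $\psi$ is a 3-CNF formula with $n\ge16$ variables and at most $n$ clauses, which can be arranged by adding unused variables. By the sparsification lemma, ETH implies that satisfiability of such formulas cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi, & Zane, 2001).

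## 3. Inference for Nearly-Sound Theories

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a theory $\Phi$ of total weight $W$, returns a state whose cost is at most*

$$\frac{2W+2^J\,\mathrm{opt}(\Phi)}{J}\tag{1}$$

*for every integer $J\ge1$. In particular, if $\Phi$ is $\eta$-sound with $0<\eta\le1/2$, the cost is at most $4W/\log(1/\eta)$.*

*Proof.* If $\Phi$ is satisfiable, forward chaining finds a state of cost zero, so assume $\mathrm{opt}(\Phi)\ge1$. We ignore constraints whose head occurs in their body, since these always hold.

Introduce $y_p\ge0$ for each variable $p$ and $z_\phi\ge0$ for each constraint $\phi$, and put $y_{\mathbf{false}}=1$. Let $w_\phi$ be the weight of $\phi$, and let $Y_\phi$ be the sum of $y_p$ over its body. Solve the linear program

$$\text{minimize }\sum_\phi w_\phi z_\phi\quad\text{subject to}\quad y_{\mathrm{head}(\phi)}\le Y_\phi+z_\phi\ \text{ for all }\phi .$$

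The indicators of the false variables and violated constraints of any state are feasible. Hence the value of the program is at most $\mathrm{opt}(\Phi)$.

For an integer $j\ge0$, make each variable $p$ false independently with probability $\min(1,2^jy_p)$. Fix $\phi$ and write $u_j=2^jY_\phi$. The body of $\phi$ is true with probability at most $e^{-u_j}$. Independently, its head is false with probability at most $2^jy_{\mathrm{head}(\phi)}\le u_j+2^j z_\phi$. So $\phi$ is violated with probability at most

$$u_je^{-u_j}+2^jz_\phi\;\le\;2\left(e^{-u_j/2}-e^{-u_j}\right)+2^jz_\phi ,$$

where we used $e^{u/2}-1\ge u/2$. Since $u_j/2=u_{j-1}$, the first term telescopes, and the sum over $0\le j<J$ is at most $2+2^Jz_\phi$. Thus for some $j<J$ the expected cost is at most (1). For each $j$, the method of conditional expectations finds a state whose cost is at most the expectation.

Let $J_0=O(\log W)$ be the least integer $J_0\ge 2$ with $2^{J_0}\ge J_0W$. The algorithm tries every $j<J_0$ and returns the best state. This gives (1) for $J\le J_0$, and for larger $J$ the bound exceeds $W$. The last claim follows by taking $J=\lceil\log(1/\eta)\rceil$. $\square$

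## 4. Hardness for Nearly-Sound Theories

We now show that Theorem 1 can be improved by at most a constant factor over a wide range of $\eta$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\eta(N)\in(0,1/2]$ be rational and computable in time polynomial in $N$. Suppose that a polynomial-time algorithm, given any $\eta(N)$-sound plain theory with $N$ constraints, finds a state of cost less than $cN/\log(1/\eta(N))$.*

1. *If $\eta$ is constant, then P = NP.*
2. *If $\eta(N)\ge2^{-(\log N)^{1-\varepsilon}}$ for some $\varepsilon>0$ and all large $N$, then every problem in NP is solvable in time $2^{\mathrm{polylog}(n)}$.*
3. *If $\eta(N)\ge N^{-c/\log\log N}$ for all large $N$, then ETH is false.*

The proof has two parts. We first show how to amplify a small theory, called a gadget, by stacking it in layers. We then obtain a suitable gadget from the PCP theorem.

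### 4.1 Gadgets

**Definition 1 (Gadget).** *A gadget is a list of $\ell$ unit-weight Horn constraints, with bodies of size at most two, over $m$ variables called ports, an output variable $o$, and some private variables.*

- *It is $k$-blockable if there is a set $I$ of at most $k$ ports with the following property. Every assignment to the ports and $o$ that makes $o$ true, or makes all of $I$ false, extends to an assignment satisfying the gadget.*
- *It is $(\theta,\gamma)$-robust if every assignment that makes $o$ false, and makes fewer than $\theta m$ ports false, violates at least $\gamma\ell$ constraints.*

We build gadgets from monotone circuits, meaning circuits with constants and binary AND and OR gates. Let $G$ be such a circuit whose input is the indicator vector of the set $X$ of *false* ports. Give each gate a private variable, meant to be true when the gate evaluates to 0. Then add the following constraints:

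- for an OR gate $g$ with inputs $g_1,g_2$, the constraint $g_1\wedge g_2\to g$;
- for an AND gate $g$, the constraints $g_1\to g$ and $g_2\to g$;
- for a constant 0, a fact;
- for the output gate $g$, the constraint $g\to o$.

Call this list $H(G)$. By induction over the gates, an assignment satisfying $H(G)$ makes the variable of every 0-valued gate true. Conversely, making exactly those variables true satisfies all the gate constraints. Therefore

$$\text{an assignment to the ports and }o\text{ extends to satisfy }H(G)\iff o\text{ is true or }G(X)=1.\tag{2}$$

### 4.2 Stacking Gadgets

If we simply attached a fresh gadget to each port of a gadget, then a $\theta^d$ fraction of the bottom ports could block a tree of depth $d$, even with robust gadgets. To prevent this decay, we let different gadgets share their ports along the edges of an expander.

We use the graphs of Margulis and of Gabber and Galil (see Hoory, Linial, & Wigderson, 2006, Theorem 8.2). For every perfect square there is an explicit 8-regular multigraph with that many vertices whose random-walk matrix has norm at most $5\sqrt2/8$ on mean-zero functions. Since $(5\sqrt2/8)^6<1/2$, the $6u$-th power of this graph has degree $2^{18u}$ and norm at most $2^{-u}$ on such functions.

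**Lemma 1.** *Let $\theta\le1$ be a power of $1/2$, let $0<\gamma\le1$, and put $\Delta=(8/\theta)^{18}$. Take a gadget with $\ell$ constraints and $m\ge\Delta$ ports, and let $B$ be the least power of $4$ with $\Delta B\ge m$. For every $d\ge1$ one can construct a plain theory $\Phi$ with $N=2(d+2)\ell B^d$ constraints, in time polynomial in $N+m$, such that:*

1. *if the gadget is $k$-blockable, then $\mathrm{opt}(\Phi)\le\ell k^d$;*
2. *if the gadget is $(\theta,\gamma)$-robust, then $\mathrm{opt}(\Phi)\ge\gamma\theta N/(48d)$.*

*Proof.* Let $V_0$ consist of a single root, and let $V_{j+1}=V_j\times[B]$ for $0\le j<d$. Each $|V_j|=B^j$ is a perfect square. Fix a $\Delta$-regular multigraph on $V_j$ whose walk matrix $A_j$ has norm at most $\theta/8$ on mean-zero functions. Write $\Gamma_j(v,y)$ for the $y$-th neighbor of $v$. Identify the ports of the gadget with distinct pairs $(y,z)\in[\Delta]\times[B]$, and note that $\Delta B<4m$.

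Introduce a variable $p_v$ for every node $v$ of every level. A *copy of the gadget at* $v\in V_j$ uses $p_v$ as its output, uses $p_{(\Gamma_j(v,y),z)}$ as its port $(y,z)$, and has fresh private variables. Two ports of one copy may receive the same variable.

Put $Z=\ell B^d$. We form $d+2$ blocks of $Z$ constraints each:

- the *goal block* has $Z$ copies of $p_{\mathrm{root}}\to\mathbf{false}$;
- for $0\le j<d$, *block $j$* has $B^{d-j}$ copies of the gadget at each $v\in V_j$;
- *block $d$* has $\ell$ copies of the fact $p_v$ for each $v\in V_d$.

Finally, replace each constraint $\mathit{body}\to\mathit{head}$ by $\mathit{body}\to q$ and $q\to\mathit{head}$, with a fresh variable $q$ each time. This yields a plain theory with $N$ constraints and does not change the optimum. We therefore analyze the blocks before the replacement.

Suppose that the gadget is $k$-blockable with set $I$. Let $X_0=V_0$, and let

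$$X_{j+1}=\{(\Gamma_j(v,y),z): v\in X_j,\ (y,z)\in I\}.$$

Make $p_v$ false exactly when $v$ lies in some $X_j$. In each copy of the gadget, either the output is true or all of $I$ is false, so its private variables can be set to satisfy it. The goal block is also satisfied. The only violations are $\ell|X_d|\le\ell k^d$ facts.

Now suppose that the gadget is $(\theta,\gamma)$-robust, and assume that some state violates fewer than $\gamma\theta Z/8$ constraints. Let $\epsilon_jZ$ be the number of violations in block $j$, and let $\rho_j$ be the fraction of $v\in V_j$ with $p_v$ false. We show by downward induction that

$$\rho_j\le\frac1\gamma\sum_{i=j}^d\epsilon_i<\frac\theta8 .\tag{3}$$

The second inequality follows from our assumption. The first holds for $j=d$ because $\rho_d=\epsilon_d$.

Let $j<d$. For $v\in V_j$, let $f(v)$ be the fraction of $z\in[B]$ with $p_{(v,z)}$ false. Then $0\le f\le1$ and $f$ has mean $\rho_{j+1}$. Call $v$ *heavy* if at least $\theta m$ ports of a copy at $v$ are false. For heavy $v$ we have

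$$(A_jf)(v)\ge\frac{\theta m}{\Delta B}>\frac\theta4>\rho_{j+1}+\frac\theta8 .$$

On the other hand,

$$\mathrm{Var}(A_jf)\le(\theta/8)^2\,\mathrm{Var}(f)\le(\theta/8)^2\rho_{j+1}.$$

By Chebyshev's inequality, at most a $\rho_{j+1}$ fraction of $V_j$ is heavy.

If $p_v$ is false and $v$ is not heavy, then a $\gamma$ fraction of every copy at $v$ is violated. Such nodes make up at most an $\epsilon_j/\gamma$ fraction of $V_j$. Hence $\rho_j\le\rho_{j+1}+\epsilon_j/\gamma$, which proves (3).

Since $\rho_0<1$, the root is true and all $Z$ goal constraints are violated. This contradicts our assumption. We conclude that

$$\mathrm{opt}(\Phi)\ge\frac{\gamma\theta Z}{8}=\frac{\gamma\theta N}{16(d+2)}\ge\frac{\gamma\theta N}{48d}.\qquad\square$$

### 4.3 A Gadget with Constant Parameters

To get an exponential separation from Lemma 1, we need constant $\theta$ and $\gamma$ together with $k\le B/2$. We start from the PCP theorem combined with parallel repetition.

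**Theorem 3.** *(Arora & Safra, 1998; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998) For every $\sigma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map from formulas $\psi$ to regular bipartite multigraphs $(U,E)$, with a relation $R_e\subseteq\Sigma^2$ on each edge, such that the following holds. If $\psi$ is satisfiable, some labeling $U\to\Sigma$ satisfies every $R_e$. Otherwise every labeling satisfies at most a $\sigma$ fraction of them.*

The usual statement allows different degrees on the two sides. To equalize them, clone each vertex once for every vertex on the opposite side, and replace each edge by a complete bipartite graph between clones. The best satisfied fraction is unchanged, as one sees by choosing a random clone of each vertex.

**Proposition 1.** *There are constants $b\ge1$ and $c_0>0$ such that, given $\psi$ and $d\ge1$, one can construct in time $n^{O(d)}$ a plain theory $\Phi$ with $N\le n^{bd}$ constraints and the following properties. If $\psi$ is satisfiable, then $\mathrm{opt}(\Phi)\le2^{-d}N$. Otherwise $\mathrm{opt}(\Phi)\ge c_0N/d$.*

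*Proof.* Set $\theta=1/16$, take $\Delta$ as in Lemma 1, and put $Q=2\Delta$. Apply Theorem 3 with $\sigma=1/(4Q^2)$.

The ports are the triples $(x,h,i)$, where $x\in U$, $h$ is any function from $\Sigma$ to $[Q]$, and $i\in[Q]$. Say that a label $a$ is *listed* at $x$ if the port $(x,h,h(a))$ is false for every $h$. An edge $e=(x,x')$ *passes* if there is $(a,a')\in R_e$ with $a$ listed at $x$ and $a'$ listed at $x'$.

Whether $e$ passes is computed from the set of false ports by a monotone circuit $G_e$ of constant size. Our gadget is the concatenation of the lists $H(G_e)$, with a common output and separate private variables. We repeat constraints so that each list has the same constant length $\ell_0$.

If a labeling $x\mapsto a_x$ satisfies every edge, let $I$ consist of the ports $(x,h,h(a_x))$. When these are false, every edge passes. By (2) the gadget is $k$-blockable for $k=m/Q\le B/2$.

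Now let $\psi$ be unsatisfiable, and let fewer than $m/16$ ports be false. Call $x$ *crowded* if at least $Q$ labels are listed at it. At a crowded vertex, a random port $(x,h,i)$ is false with probability at least $1-(1-1/Q)^Q>1/2$. So fewer than $1/8$ of the vertices are crowded, and by regularity they touch fewer than $1/4$ of the edges.

Give every other vertex a random listed label, if it has one. A passing edge between two such vertices is then satisfied with probability at least $Q^{-2}$. These edges therefore form at most a $\sigma Q^2=1/4$ fraction of $E$. It follows that at least half of the edges fail to pass. By (2) the gadget is $(\theta,\gamma)$-robust with $\gamma=1/(2\ell_0)$.

Apply Lemma 1. Both $\ell$ and $B$ are polynomial in $n$, and $\ell k^d\le2^{-d}\ell B^d\le2^{-d}N$. We may take $c_0=\gamma\theta/48$. $\square$

*Proof of Theorem 2.* Put $c=\min(c_0/4,\,1/(4b))$. Given $\psi$, we will choose $N$ and set $d=\lceil\log(1/\eta(N))\rceil\le2\log(1/\eta(N))$.

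Suppose that $n^{bd}\le N$. Take as many disjoint copies of the theory of Proposition 1 as fit within $N$ constraints, and fill the remainder with facts on new variables. The copies account for at least $N/2$ constraints. If $\psi$ is satisfiable, the result is $\eta(N)$-sound. Otherwise every state costs at least

$$\frac{c_0N}{2d}\ge\frac{cN}{\log(1/\eta(N))}.$$

So the assumed algorithm decides $\psi$ in time polynomial in $N$.

It remains to ensure that $bd\log n\le\log N$ for large $n$.

- In case 1, take $N=\lceil n^{bd}\rceil$.
- In case 2, take $\log N=\lceil(2b\log n)^{1/\varepsilon}\rceil$, and use $d\le2(\log N)^{1-\varepsilon}$.
- In case 3, take $\log N=\lceil\sqrt n\,\rceil$. Then $\log n\le2\log\log N$, so $bd\log n\le4bc\log N\le\log N$.

The running times are polynomial, quasi-polynomial and $2^{O(\sqrt n)}$, respectively. $\square$

## 5. Hardness with Very Few Violations

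Each layer in Proposition 1 halves $\eta$ but multiplies the size by a polynomial in $n$. This is why Theorem 2 stops at $\eta=N^{-c/\log\log N}$. A different gadget reaches much smaller values of $\eta$, at the price of a higher power of the logarithm.

**Theorem 4.** *Assume ETH. There is an absolute constant $\kappa$ such that the following hold for plain theories with $N$ constraints.*

1. *For every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $\mathrm{opt}\le N^\varepsilon$ from $\mathrm{opt}> N/(\log N)^{\kappa/\varepsilon}$.*
2. *No polynomial-time algorithm approximates $\mathrm{opt}$ within a factor of $N/2^{\kappa\sqrt{\log N\log\log N}}$.*

In the new gadget, the false ports encode a satisfying assignment of $\psi$. A fairly dense set of false ports can contain only a limited number of encodings, and a monotone circuit recovers and checks all of them.

Fix an integer $1\le r\le n$, a prime $p$ with $n^{73}<p\le2n^{73}$, and a generator $g$ of $\mathbb F_p^*$. The ports are the $m=p^r$ points of $\mathbb F_p^r$. For a binary string $u$ of length at most $n$, let $f_u(Y)=\sum_ju_jY^{j-1}$ and

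$$E(u)=\left\{\left(f_u(a),f_u(ga),\dots,f_u(g^{r-1}a)\right):a\in\mathbb F_p\right\}.$$

Given a set $X$ of ports, call $u$ *live* if $E(u')\subseteq X$ for every nonempty prefix $u'$ of $u$.

**Lemma 2.** *If $|X|<n^{-3r}m$, then for each $1\le i\le n$ at most $m$ strings of length $i$ are live.*

**Lemma 3.** *In time $m^{O(1)}$ one can construct a monotone circuit $G$ such that $G(X)=1$ whenever a live string of length $n$ satisfies $\psi$. The converse holds whenever there are at most $m$ live strings of each length.*

Both lemmas are proved in Appendix A.

**Proposition 2.** *There is a constant $b'\ge1$ such that, given $\psi$, $1\le r\le n$ and $d\ge1$, one can construct in time $n^{O(rd)}$ a plain theory $\Phi$ with $N\ge n^{rd}$ constraints and the following properties. If $\psi$ is satisfiable, then $\mathrm{opt}(\Phi)\le n^{b'(r+d)}$. Otherwise $\mathrm{opt}(\Phi)\ge N/(d\,n^{b'r})$.*

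*Proof.* Use the gadget $H(G)$, with $G$ from Lemma 3. It has $\ell=n^{O(r)}$ constraints. Let $\theta$ be the power of $1/2$ with $n^{-3r}/2<\theta\le n^{-3r}$.

If $u$ satisfies $\psi$, let $I$ be the union of $E(u')$ over its nonempty prefixes. Then $u$ is live for every $X\supseteq I$, so the gadget is $np$-blockable. If $\psi$ is unsatisfiable, Lemmas 2 and 3 give $G(X)=0$ whenever $|X|<\theta m$. In that case the gadget is $(\theta,1/\ell)$-robust.

In Lemma 1 we have $\Delta\le(16n^{3r})^{18}\le n^{72r}$ and $m\ge n^{73r}$, so $n^r\le B<4m$. The two bounds of that lemma are $\ell(np)^d$ and $\theta N/(48d\ell)$, which have the stated form. $\square$

*Proof of Theorem 4.* Take $\kappa=8b'^2$ and let $n$ be large.

For part 1, set $r=\lceil2b'/\varepsilon\rceil$ and $d=\lceil\sqrt n\,\rceil\ge r$. If $\psi$ is satisfiable, then $\mathrm{opt}\le n^{2b'd}\le N^\varepsilon$. Since $\log N\ge d\ge\sqrt n$, we also have

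$$d\,n^{b'r}\le(\log N)^{2b'r+1}<(\log N)^{\kappa/\varepsilon}.$$

A distinguishing algorithm would therefore decide $\psi$ in time $2^{O(\sqrt n\log n)}$.

For part 2, set $r=d=\lceil n^{1/3}\rceil$. The two bounds of Proposition 2 differ by a factor of at least $N/n^{4b'd}$. Here $\log N\ge d^2\log n\ge\sqrt n$, so $d\log n\le\sqrt{2\log N\log\log N}$. The factor thus exceeds the one in the theorem, and an approximation algorithm would decide $\psi$ in time $2^{O(n^{2/3}\log n)}$. $\square$

## 6. Extending to Sequences and Relational Schemas

In the penalty-logic simple-transition model, the observation at time $t$ selects a theory $\Phi_t$, consisting of the constraints whose observation tests hold. For a transition cost $K\ge0$, the cost of a sequence $S=(s_1,\dots,s_T)$ is

$$C(S|O)=\sum_{t}\mathrm{cost}_{\Phi_t}(s_t)+K\cdot\mathrm{Trans}(S),$$

where $\mathrm{Trans}(S)$ counts changes of state. Let $W=\sum_tW(\Phi_t)$.

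**Proposition 3.** *One can find in polynomial time a sequence $\hat S$ with the following property. If a sequence $S^*$ violates constraints of total weight at most $\eta W$, where $0<\eta\le1/2$, then*

$$C(\hat S|O)\le K\cdot\mathrm{Trans}(S^*)+\frac{4W}{\log(1/\eta)} .$$

*Proof.* For every time interval, apply Theorem 1 to the concatenation of its theories. Use Fern's dynamic program, without pruning, to find the partition of $[T]$ into intervals that minimizes the sum of the resulting costs plus $K$ per boundary. Let $\hat S$ label each interval of that partition with its computed state.

One candidate partition consists of the maximal constant runs of $S^*$. The optima of these runs sum to at most $\eta W$. Summing (1) over the runs with $J=\lceil\log(1/\eta)\rceil$ gives the bound. $\square$

The lower bounds hold even when the model is fixed in advance and only the observations vary. Consider the following relational schema, with one state predicate $P$ and unit weights:

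$$\begin{aligned}
(\mathrm{Fact}(x)=1)&\to P(x),\\
(\mathrm{Rule}(x,y,z)=1)\wedge P(x)\wedge P(y)&\to P(z),\\
(\mathrm{Deny}(x)=1)\wedge P(x)&\to\mathbf{false}.
\end{aligned}$$

Every constraint in our hard theories has one of these three forms, allowing $x=y$. Take the variables of such a theory $\Phi$ as objects. Set one observation feature to 1 for each constraint, and set all other features to 0. This observation has polynomial size and selects exactly $\Phi$.

Now repeat the observation for $T$ steps, where $T$ is at most polynomial in $N$. A constant sequence attains cost $T\cdot\mathrm{opt}(\Phi)$. Conversely, any sequence of cost below $T\beta$ contains a state of cost below $\beta$. Thus Theorems 2 and 4 apply to the cost per time step for this schema, for every $K$, and for targets that never change state.

## 7. Related Work

Penalty logic is due to Pinkas (1995). Its use with nearly-sound Horn constraints, and the reduction from sequences to SSM, are due to Fern (2009).

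The closest results come from the study of almost-satisfiable constraint systems. Theorem 1 takes its linear program and its geometric scales from Zwick (1998). Kun, O'Donnell, Tamaki, Yoshida, and Zhou (2012) and Dalmau and Krokhin (2013) extend the $O(1/\log(1/\eta))$ guarantee to fixed constraint languages of width one. We are not aware of an earlier bound of this order for Horn constraints of unbounded length.

Guruswami and Zhou (2012) prove the matching bound for constant $\eta$ from the Unique Games Conjecture, so any proof of that conjecture also yields case 1 of Theorem 2. The other two cases cover values of $\eta$ that this route does not reach. The least number of violated constraints of a unique game can be approximated within a logarithmic factor (Gupta & Talwar, 2006), so unique games with much smaller completeness error are easy. Our use of equally weighted layers follows the integrality-gap instances of Guruswami and Zhou.

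As an approximation problem, SSM for Horn theories is known as Min Horn Deletion (Khanna, Sudan, Trevisan, & Williamson, 2001). It is closely tied to finding a minimum satisfying assignment of a monotone circuit. Hardness within $2^{(\log N)^{1-\varepsilon}}$ for these problems is classical (Alekhnovich, Buss, Moran, & Pitassi, 2001; Dinur & Safra, 2004). For the circuit problem, Charikar, Naamad, and Wirth (2016) obtain polynomial factors from a conjecture about planted dense subgraphs. Chlamtáč, Makarychev, and Vakilian (2023) give algorithms and integrality gaps for bounded depth, and Guruswami, Lin, Ren, and Zheng (2026) study the parameterized version. These lower bounds concern the ratio between two optima. Theorem 2 and part 1 of Theorem 4 also force the larger optimum to be an inverse polylogarithmic fraction of all the constraints.

Several of our ingredients are borrowed. Substituting an instance into its own inputs is a standard way to enlarge a gap. What Lemma 1 adds is the sharing of ports along an expander, which keeps the loss linear in the depth. The gadget of Proposition 1 is a variant of the partition systems of Lund and Yannakakis (1994). Lemma 2 is the list-recovery argument for folded Reed–Solomon codes (Guruswami & Rudra, 2008; Guruswami, Umans, & Vadhan, 2009). Umans (1999) encoded witnesses by dispersers to prove hardness for circuits that accept an upward-closed set but need not have monotone gates. Marx (2013) used perfect hashing inside monotone circuits, as we do in Lemma 3.

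## 8. Summary

For $\eta$-sound Horn theories, the best fraction of violations that polynomial-time inference can guarantee is $\Theta(1/\log(1/\eta))$. This holds for small constant $\eta$ if P $\neq$ NP, and down to $\eta=N^{-c/\log\log N}$ under ETH. Under ETH the fraction remains inverse polylogarithmic down to $\eta=N^{-1+\varepsilon}$. These are worst-case results with a very small constant $c$, and they do not conflict with Fern's experiments. They show that a stronger asymptotic guarantee has to use some property of the domain beyond $\eta$-soundness in these ranges. We leave open whether $N/\log N$ is the right order when $\eta$ is polynomially small.

## References

Alekhnovich, M., Buss, S., Moran, S., & Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1).

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

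Arora, S., & Safra, S. (1998). Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1).

Charikar, M., Naamad, Y., & Wirth, A. (2016). On approximating target set selection. In *APPROX*.

Chlamtáč, E., Makarychev, Y., & Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

Dalmau, V., & Krokhin, A. (2013). Robust satisfiability for CSPs: Hardness and algorithmic results. *ACM Transactions on Computation Theory*, 5(4).

Dinur, I., & Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89(5).

Fern, A. (2009). A penalty-logic simple-transition model for structured sequences. *Computational Intelligence*, 25(4).

Gupta, A., & Talwar, K. (2006). Approximating unique games. In *SODA*.

Guruswami, V., Lin, B., Ren, X., & Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

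Guruswami, V., & Rudra, A. (2008). Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 54(1).

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4).

Guruswami, V., & Zhou, Y. (2012). Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS*, 43(4).

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Khanna, S., Sudan, M., Trevisan, L., & Williamson, D. (2001). The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, 30(6).

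Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y., & Zhou, Y. (2012). Linear programming, width-1 CSPs, and robust satisfaction. In *ITCS*.

Lund, C., & Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5).

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1).

Pinkas, G. (1995). Reasoning, nonmonotonicity and learning in connectionist networks that capture propositional knowledge. *Artificial Intelligence*, 77(2).

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*.

Zwick, U. (1998). Finding almost-satisfying assignments. In *STOC*.

## Appendix A. Omitted Proofs

**Lemma 2.** *If $|X|<n^{-3r}m$, then for each $1\le i\le n$ at most $m$ strings of length $i$ are live.*

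*Proof.* Let $D=\lfloor p/n^2\rfloor\ge p/n^3$, so that $|X|<D^r$. By counting coefficients, there is a nonzero polynomial $R\in\mathbb F_p[Z_1,\dots,Z_r]$, of degree less than $D$ in each variable, that vanishes on $X$.

If $u$ is live, then the univariate polynomial

$$R\left(f_u(Y),f_u(gY),\dots,f_u(g^{r-1}Y)\right)$$

vanishes on all of $\mathbb F_p$. Its degree is less than $rDn\le p$, so it is the zero polynomial.

Choose $\xi$ in the algebraic closure of $\mathbb F_p$ with $\xi^{p-1}=g$. Then $\xi^{p^j}=g^j\xi$, and hence $f_u(g^j\xi)=f_u(\xi)^{p^j}$. Substituting $Y=\xi$ shows that $f_u(\xi)$ is a root of

$$R^*(Z)=R\left(Z,Z^p,\dots,Z^{p^{r-1}}\right).$$

Since $D\le p$, distinct monomials of $R$ give distinct powers of $Z$. So $R^*$ is nonzero and has degree less than $p^r=m$.

The element $\xi$ has $p-1\ge n$ distinct conjugates, so it is not a root of any nonzero polynomial over $\mathbb F_p$ of degree less than $n$. Distinct live strings of the same length therefore give distinct roots of $R^*$. $\square$

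**Lemma 3.** *In time $m^{O(1)}$ one can construct a monotone circuit $G$ such that $G(X)=1$ whenever a live string of length $n$ satisfies $\psi$. The converse holds whenever there are at most $m$ live strings of each length.*

*Proof.* Let $L_i$ be the set of live strings of length $i$. Choose a prime $P$ with $nm^2<P\le2nm^2$, and for $a\in\mathbb F_P$ let $h_a(u)=f_u(a)\bmod P$. Two distinct strings of the same length collide for fewer than $n$ values of $a$. So if $|L_i|\le m$, then some $h_a$ is injective on $L_i$.

The *code* of $u\in\{0,1\}^i$ is the $2i$-bit vector whose entry $(j,\beta)$ is 1 exactly when $u_j=\beta$. For $a,v\in\mathbb F_P$, let the *row* $M^*_i[a,v]$ be the bitwise OR of the codes of all $u\in L_i$ with $h_a(u)=v$. We construct gates $M_i[a,v]$ satisfying the following invariant:

- $M_i\ge M_i^*$ entrywise, for every $X$;
- $M_i=M_i^*$ whenever all of $L_1,\dots,L_n$ have size at most $m$.

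We first show how to search $L_i$ using these gates. Consider a predicate of the form

$$\pi(u,X)=\pi_0(u)\wedge\bigwedge_{z\in\mathbb F_p^r}\left(\pi_z(u)\vee[z\in X]\right),\tag{4}$$

where $\pi_0$ and the $\pi_z$ are Boolean circuits of size $m^{O(1)}$. Push the negations in these circuits down to their inputs, and replace each literal by the corresponding entry of a $2i$-bit vector $t$. Then conjoin the output with $t_{1,0}\vee t_{1,1}$. The result is a monotone circuit $\hat\pi(t,X)$. It equals $\pi(u,X)$ when $t$ is the code of $u$, and it equals 0 when $t=0$. Define

$$\mathrm{Any}_i(\pi)=\bigwedge_{a\in\mathbb F_P}\ \bigvee_{v\in\mathbb F_P}\hat\pi\left(M_i[a,v],X\right).$$

This circuit has two properties.

(i) Suppose that $M_i\ge M_i^*$ and some $u\in L_i$ satisfies $\pi$. For every $a$, the row $M_i[a,h_a(u)]$ dominates the code of $u$. By monotonicity, $\mathrm{Any}_i(\pi)=1$.

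(ii) Suppose that $M_i=M_i^*$, that $|L_i|\le m$, and that $\mathrm{Any}_i(\pi)=1$. Choose $a$ with $h_a$ injective on $L_i$. Each row $M_i[a,v]$ is then zero or the code of a single member of $L_i$. Since $\hat\pi$ accepts one of these rows, some $u\in L_i$ satisfies $\pi$.

We now define the rows. Entry $(1,\beta)$ of $M_1[a,v]$ is the conjunction of the inputs in $E(\beta)$ if $h_a(\beta)=v$, and is 0 otherwise. Thus $M_1=M_1^*$.

Entry $(j,\beta)$ of $M_{i+1}[a,v]$ is $\mathrm{Any}_i(\pi^0)\vee\mathrm{Any}_i(\pi^1)$. Here $\pi^\alpha(u,X)$ states that the string $u\alpha$, obtained by appending the bit $\alpha$ to $u$, satisfies

$$h_a(u\alpha)=v,\qquad (u\alpha)_j=\beta,\qquad E(u\alpha)\subseteq X.$$

This predicate has the form (4), with $\pi_z(u)=[z\notin E(u\alpha)]$. A string $u\alpha$ is live exactly when $u$ is live and $E(u\alpha)\subseteq X$. Properties (i) and (ii) therefore carry the invariant from $i$ to $i+1$.

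Finally, let $G=\mathrm{Any}_n(\psi)$, where $\psi$ is viewed as a predicate of the form (4) with every $\pi_z$ equal to 1. Properties (i) and (ii) give the two claims. The circuit contains $O(n^2P^4)$ subcircuits $\hat\pi$, each constructible in time $m^{O(1)}$. $\square$
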